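\documentclass[10pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Pp}{\mathbb P}
\newcommand{\one}{\mathbf 1}
\newcommand{\fl}{\mathrm{floor}}
\newcommand{\rd}{\mathrm{round}}
\newcommand{\nn}{\mathfrak n}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}

\title{The exact cost of truncation in the post-training quantization\\ of deep convolutional neural networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

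\begin{document}
\maketitle

\begin{abstract}
A weight can be quantized by truncating it (floor) or by rounding it to the nearest level. Bounds based on the largest weight perturbation put these two methods one bit apart, whereas experiments on convolutional networks report about four. We determine the gap for ReLU convolutional networks with Gaussian weights, as the depth and the number of channels grow together. For both methods, the angle between the exact and quantized outputs follows one explicit differential equation. Truncation needs $\frac12\log_2\bigl(3(\pi-2)N/\pi^2\bigr)+o(1)$ additional bits to reach the same angle, where $N$ is the mean fan-in. We also find the exact change in the norm of the output, for which the gap grows with the depth. Finally, we prove a sharp threshold for fully connected networks: with fewer than $\sqrt{N/2\pi}$ positive levels, the truncated network is identically zero.
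\end{abstract}

\section{Introduction}

Post-training quantization replaces the parameters $\theta$ of a network $R_\theta$ by nearby parameters $\theta'$ on a grid. Its effect is commonly controlled by an estimate
\begin{equation}\label{eq:lip}
\sup_{x\in\Omega}\|R_\theta(x)-R_{\theta'}(x)\|_\infty\le C\,\|\theta-\theta'\|_\infty .
\end{equation}
For convolutional networks, \citet{HAT} obtain a constant $C$ that is much smaller than earlier ones. Their experiments use truncation as the default quantizer and compare it with rounding to the nearest level.

Two of their observations motivate this paper. On MNIST and CIFAR-10, truncation needs about four more bits than rounding to recover the original accuracy. On Tiny ImageNet, MobileNetV2 tolerates truncation better than ResNets do. They attribute the first observation to the factor $\|\theta-\theta'\|_\infty$, and suggest that the second comes from the bottlenecks and the ReLU6 activation of MobileNetV2. However, on a grid of step $\eta$, the factor $\|\theta-\theta'\|_\infty$ is about $\eta$ for truncation and $\eta/2$ for rounding. This is worth a single bit. We therefore ask: how many bits does truncation really cost, and which parameters of the architecture determine this number?

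We answer this question for networks with independent Gaussian weights. The quantizers are exactly those of \citet{HAT}. They are deterministic, their step is set by the largest weight of the layer, and we do not replace them by a noise model. Below, $L$ is the depth and $N$ is the mean fan-in. Our contributions are the following.

\textbf{An exact error law:} For both quantizers, we find the asymptotics, with constants, of the angle between $R_\theta(x)$ and $R_{\theta'}(x)$ and of the ratio of their norms (Theorem~\ref{th:main}). The angle grows like $\sqrt L$ and then saturates. Its law covers depths as large as any power of the number of channels.

\textbf{The cost of truncation:} At equal angle, the cost is $\frac12\log_2N-0.76\ldots$ bits, whatever the depth. At equal and sufficiently high precision, and for constant fan-in, truncation multiplies the output error by $\sqrt{6LN}/\pi$. Most of this error is a uniform shrinkage of the output.

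\textbf{An extinction threshold:} A truncated fully connected network vanishes on all inputs when the number of positive levels is below $\sqrt{N/2\pi}$, and this constant is sharp. Just above the threshold, its layers alternate between dense and polynomially sparse activity (Theorem~\ref{th:ext}).

\section{Related Works}

The bounds of \citet{Gonon} and \citet{HAT} apply to all weights and contain a product of layer norms. For Gaussian networks, they become informative only with a number of bits at least proportional to $L$. For wide, fully connected Gaussian networks, \citet{ALS} bound the effect of a perturbation of small spectral norm $\omega$ by $\omega L^{5/2}$, up to a logarithm. These are upper bounds, so they cannot establish a gap between two quantizers.

It is classical that biased rounding errors accumulate linearly in a sum, while centered errors accumulate like a square root \citep[see][]{HM}. In networks, \citet{Fink} and \citet{Nagel} observed that quantization shifts the mean activations, and proposed corrections. A factor of order $\sqrt N$ within one layer is therefore expected. What we add is its exact propagation through many nonlinear layers, where it acts differently on the direction and on the norm.

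We build on the theory of signal propagation. The one-layer angle map is due to \citet{CS}, and its expansion near zero was used by \citet{HDR}. At infinite width, \citet{Pret} treat independent noise in ReLU networks, \citet{BGS} treat quantized activations, and \citet{Xiao} describe the spatial averaging performed by convolutions. At finite width, the angle between two inputs of one unquantized network is studied by \citet{BGW} and \citet{JN}. Random networks whose weights have a negative mean are standard models of inhibition \citep{KS}, and oscillating activity in random threshold networks goes back to \citet{Amari}.

Among recent works, \citet{Tar} studies how the precision required by trained networks grows with depth, and \citet{vB} analyze the sensitivity of the quantization error to the scale, assuming an odd activation. To our knowledge, neither the exact error law in a joint limit of depth and width, nor the cost of truncation, nor the extinction threshold was known.

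\section{Preliminaries}\label{sec:prelim}

We write $|\cdot|$ for the Euclidean norm and $z_+=\max(z,0)$.

\begin{definition}\textbf{Convolutional ReLU network.}
Positions $s$ range over $(\mathbb Z/m\mathbb Z)^2$. Layer $\ell$ has $c_\ell$ channels, filters of size $p_\ell\times p_\ell$ with $p_\ell\le m$, and \emph{fan-in} $N_\ell=p_\ell^2c_{\ell-1}$. Given $\theta=(W_1,\dots,W_L)$ with $W_\ell\in\R^{c_\ell\times N_\ell}$, set
\[
y_0=x,\qquad y_\ell(s)=\bigl(W_\ell\,y_{\ell-1}[s]\bigr)_+,\qquad R_\theta(x)=y_L .
\]
The \emph{patch} $y_{\ell-1}[s]\in\R^{N_\ell}$ concatenates the vectors $y_{\ell-1}(s+a)$ for $a\in\{0,\dots,p_\ell-1\}^2$. The case $m=1$ is a fully connected network.
\end{definition}

\begin{definition}\textbf{Quantizers.}
Let $k$ be the number of positive levels, so that $k=2^n-1$ for the bit width $n$ of \citet{HAT}. Let $M_\ell$ be the largest modulus of an entry of $W_\ell$, and let $\eta_\ell=M_\ell/k$. We obtain $\theta'$ by applying to each entry of $W_\ell$ one of the maps
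\[
Q^{\fl}(w)=\eta_\ell\lfloor w/\eta_\ell\rfloor,\qquad Q^{\rd}(w)=\eta_\ell\operatorname{round}(w/\eta_\ell).
\]
The feature maps of $R_{\theta'}$ are denoted by $y'_\ell$.
\end{definition}

For comparison, we recall the deterministic estimate for this class of networks.

\begin{theorem}[{\citealp[Theorem 4.4]{HAT}}]
If the convolutions of layer $\ell$ in $\theta$ and in $\theta'$ have infinity operator norm at most $r_\ell$, then \eqref{eq:lip} holds on inputs bounded by $D$, with $C=D\bigl(\sum_\ell N_\ell\bigr)\max_\ell\prod_{j\ne\ell}r_j$.
\end{theorem}

\begin{definition}\textbf{Angle and gain.}
Let $\varphi(x)$ be the angle between $R_\theta(x)$ and $R_{\theta'}(x)$, and let $\lambda(x)=\log\bigl(|R_{\theta'}(x)|/|R_\theta(x)|\bigr)$. They determine the relative error through
\begin{equation}\label{eq:err}
\operatorname{err}(x)^2:=\frac{|R_{\theta'}(x)-R_\theta(x)|^2}{|R_\theta(x)|^2}=(e^\lambda-1)^2+e^\lambda(2-2\cos\varphi).
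\end{equation}
\end{definition}

A linear classifier without bias is insensitive to the gain. For a binary one with independent standard Gaussian weights, the probability that the two outputs receive different labels is exactly $\varphi/\pi$.

\textbf{The Gaussian model.} All weights are independent centered Gaussian variables. Their variance may depend on the layer, and by homogeneity it affects neither $\varphi$ nor $\lambda$. We let a channel parameter $c$ tend to infinity, with $L$ and $k$ depending on $c$. The numbers $m$ and $c_0$ are fixed, and $(p_\ell,c_\ell/c)_{\ell\ge1}$ is a fixed periodic sequence. If $m>1$, we assume that some $p_\ell$ is at least $2$. We denote by $N$ the mean of $N_\ell$ over one period of layers $\ell\ge2$.

We also fix $\beta>0$ and $\gamma,q_*\in(0,1)$. The inputs form a deterministic set $\mathcal X$ of at most $c^\beta$ nonzero images, each satisfying $\min_s|x[s]|^2\ge q_*\max_s|x[s]|^2$. This last condition is void when $m=1$.

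\section{Theoretical results}

Put
\[
\eps=\frac{2\sqrt{\log c}}{k},
\]
which is the typical step measured in standard deviations of the weights. Each quantizer has a \emph{rate} $\nu$ and a \emph{drift} $\Lambda$:
\begin{equation}\label{eq:const}
\nu^{\rd}=\frac{\eps^2}{12},\quad \Lambda^{\rd}=\frac{L\eps^2}{24},\qquad
\nu^{\fl}=\frac{\pi-2}{4\pi^2}\,N\eps^2,\quad \Lambda^{\fl}=-\frac{\eps}{\pi\sqrt2}\sum_{\ell=1}^L\sqrt{N_\ell}.
\end{equation}
Let $X_\nu$ be the solution of
\begin{equation}\label{eq:ode}
X'=\nu-bX^{3/2},\qquad X(0)=0,\qquad\text{where } b=\frac{2}{3\pi}.
\end{equation}

\begin{theorem}[Exact error law]\label{th:main}
Consider either quantizer in the Gaussian model. Assume that
\begin{equation}\label{eq:hyp}
L\to\infty,\qquad L\le c^\beta,\qquad \nu\to0,\qquad \min(L,\nu^{-1/3})\le c^{1-\gamma}.
\end{equation}
Then, with probability tending to one and uniformly in $x\in\mathcal X$,
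\begin{equation}\label{eq:angle}
\varphi(x)^2=(1+o(1))\,X_\nu(L).
\end{equation}
If moreover $L\le c^{1-\gamma}$, then in the same sense
\begin{equation}\label{eq:gain}
\lambda(x)=(1+o(1))\,\Lambda+o(\varphi(x)).
\end{equation}
\end{theorem}

\begin{remark}[Two regimes in depth]
When $L\ll\nu^{-1/3}$, we have $\varphi\sim\sqrt{L\nu}$, and each additional bit halves the angle. When $L\gg\nu^{-1/3}$, we have $\varphi\sim(3\pi\nu/2)^{1/3}$. The angle then no longer depends on $L$, and each bit divides it only by $2^{2/3}$. The damping responsible for this is the same one that brings distinct inputs together in a deep random network.
\end{remark}

\begin{remark}[Origin of the constants]
Truncation subtracts $\eta_\ell/2$ from each weight on average. Since activations are nonnegative, these errors do not cancel: every standardized pre-activation $z$ is lowered by about $\tau=\frac\eps2\sqrt{N_\ell/\pi}$. The activation changes by about $-\tau\one_{z>0}$. A fraction $2/\pi$ of the energy of this change is parallel to $z_+$ and shrinks the signal. The remaining fraction $1-2/\pi$ rotates it.
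\end{remark}

The two quantizers obey the same equation, so their angles can be matched at every depth by one change of precision.

\begin{corollary}[Cost of truncation for the angle]\label{cor:angle}
Apply truncation with $k^{\fl}$ levels and rounding with $k^{\rd}$ levels, both satisfying \eqref{eq:hyp}. Then $\varphi^{\fl}(x)/\varphi^{\rd}(x)\to1$ in probability if and only if
\begin{equation}\label{eq:gap}
\log_2k^{\fl}-\log_2k^{\rd}=\frac12\log_2\Bigl(\frac{3(\pi-2)}{\pi^2}\,N\Bigr)+o(1).
\end{equation}
\end{corollary}

\begin{corollary}[Cost of truncation for the output]\label{cor:out}
Assume \eqref{eq:hyp} and $L\le c^{1-\gamma}$. Then $\operatorname{err}(x)\to0$ in probability if and only if
\[
k\gg\sqrt{L\log c}\quad\text{(rounding)},\qquad\qquad k\gg L\sqrt{N\log c}\quad\text{(truncation)}.
\]
If both quantizers use the same $k\gg L\sqrt{N\log c}$, then with probability tending to one
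\[
\frac{\operatorname{err}^{\fl}(x)}{\operatorname{err}^{\rd}(x)}=(1+o(1))\,\frac{\sqrt6}{\pi\sqrt L}\sum_{\ell=1}^L\sqrt{N_\ell}.
\]
\end{corollary}

\begin{remark}[Truncation as a change of temperature]
If $L\le c^{1-\gamma}$ and $\Lambda^{\fl}\to-\Lambda_0$, then $R_{\theta'}(x)=e^{-\Lambda_0}R_\theta(x)+o(|R_\theta(x)|)$. One explicit scalar, the same for all inputs, then removes the leading error.
\end{remark}

For truncation, Theorem~\ref{th:main} requires $k\gg\sqrt{N\log N}$. Our second theorem describes what happens when $k$ is only of order $\sqrt N$. A neuron is \emph{active} if its output is positive.

\begin{theorem}[Extinction threshold]\label{th:ext}
Consider a fully connected Gaussian network with $c_1=\dots=c_L=N$ and $L\ge2$, quantized by truncation. Assume that $N/(2\pi k^2)\to\alpha\in(0,\infty)$. Each of the following holds with probability tending to one.
\begin{enumerate}
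\item[(i)] If $\alpha>1$, then $R_{\theta'}(x)=0$ for all $x\in\R^{c_0}$.
\item[(ii)] If $\alpha<1$, $\log L=o(\log N)$ and $x\ne0$ is fixed, then $R_{\theta'}(x)\ne0$. More precisely, every odd layer has $(\frac12+o(1))N$ active neurons, and every even layer has $N^{1-\alpha+o(1)}$.
\end{enumerate}
\end{theorem}

The threshold contains no logarithm because the largest weight, which sets the step, and the largest pre-activation, which must overcome the shift, are both of order $\sqrt{\log N}$. At the same precision, rounding has a vanishing relative error whenever $L\to\infty$ and $L\le N^{1-\gamma}$, by Corollary~\ref{cor:out}.

\section{Comparison with reported experiments}

We ran no new experiments. The networks tested by \citet{HAT} are trained and have strides and skip connections, and MobileNetV2 also has depthwise filters. Our theorems do not cover them, so the following comparison is only indicative. Table~\ref{tab} evaluates \eqref{eq:gap}, which has no adjustable constant, at the mean fan-in of each architecture (see Appendix~\ref{app:fanin}).

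\begin{table}[h]
\centering
\caption{Formula \eqref{eq:gap} evaluated on three architectures.}\label{tab}
\smallskip
\begin{tabular}{lccc}
\toprule
Model & Convolutions & Mean fan-in & Cost of truncation (bits)\\
\midrule
MobileNetV2 & 52 & 170 & 2.9\\
ResNet18 & 17 & 1804 & 4.6\\
ResNet50 & 49 & 1041 & 4.2\\
\bottomrule
\end{tabular}
\end{table}

The three values average $3.9$ bits, close to the reported average of about four. For ResNet50 on CIFAR-10, the reported requirements are $18$ bits with truncation and $14$ with rounding. The table also suggests an explanation for the robustness of MobileNetV2 on Tiny ImageNet that does not involve ReLU6: its mean fan-in is six to eleven times smaller than those of the ResNets.

\section{Conclusion and Perspectives}

For deep Gaussian convolutional networks, the cost of truncation is governed by the fan-in. It is $\frac12\log_2N-0.76\ldots$ bits for the direction of the output, and it grows by a further $\frac12\log_2L+O(1)$ bits if the norm must also be preserved. In the fully connected case, truncation switches the network off at a sharp threshold.

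Several questions remain open. Theorem~\ref{th:main} holds on polynomially many inputs rather than on a whole domain, and it does not cover skip connections or trained weights. When $L$ and $\nu^{-1/3}$ are both of order $c$, the fluctuations neglected in our proof should matter, and we expect \eqref{eq:ode} to become a stochastic differential equation. Finally, the alternation in Theorem~\ref{th:ext} suggests a period-doubling transition for $k$ of order $\sqrt{N\log N}$, which we have not established.

\appendix
\section{Proof of main results}

Multiplying $W_\ell$ by a positive number multiplies its quantization by the same number. We may thus assume that all weights are standard Gaussian. We write $\|\cdot\|_r$ for the $L^r$ norm of a random variable. For a step $\eta$, define the centered error $\xi$ by
\begin{equation}\label{eq:xi}
Q^{\rd}(w)=w+\xi(w)\qquad\text{or}\qquad Q^{\fl}(w)=w+\xi(w)-\eta/2 .
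\end{equation}
In both cases $\xi$ is $\eta$-periodic, bounded by $\eta/2$, and odd away from its jumps. Over a period, it has mean $0$ and mean square $\eta^2/12$. It acts entrywise on vectors.

The error $\xi(w)$ is a function of $w$. The first lemma is our substitute for independence. Its part (a) is the classical Sheppard correction.

\begin{lemma}\label{lem:saw}
Let $\eta$ be deterministic, let $g$ be a standard Gaussian vector and $u$ a unit vector, and put $\zeta=\ip{\xi(g)}u$. Then $\|\zeta\|_r=O_r(\eta)$ for all $r\ge1$, and:
\begin{enumerate}
\item[(a)] $\E\xi(g_1)^2=\eta^2/12+O(\eta^3)$ and $\E g_1\xi(g_1)=O(\eta^3)$;
\item[(b)] $|\E F(g)\zeta|\le\eta^2\bigl(\|F(g)\|_2+\E|\nabla F(g)|\bigr)$ for every Lipschitz function $F$.
\end{enumerate}
\end{lemma}

\begin{proof}
The moment bound follows from Hoeffding's inequality. An $\eta$-periodic function $f$ of mean zero has a periodic primitive of mean zero bounded by $\eta\sup|f|$. To get (a), integrate $\xi^2-\eta^2/12$ by parts once against $e^{-w^2/2}$, and integrate $\xi$ by parts twice against $we^{-w^2/2}$.

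For (b), let $S(w)=\int_0^w\xi$. This function is even and bounded by $\eta^2$. Gaussian integration by parts in each coordinate gives
\[
\E F\zeta=\E\Bigl[F\sum_ju_jg_jS(g_j)\Bigr]-\E\sum_ju_jS(g_j)\,\partial_jF .
\]
The variables $g_jS(g_j)$ are independent and centered, so the first sum has $L^2$ norm at most $\eta^2$. The second sum is at most $\eta^2|\nabla F|$ in modulus.
\end{proof}

We can now compute the effect of quantizing one neuron.

\begin{lemma}\label{lem:one}
Fix $C_0\ge1$ and let $0<\kappa\le1$. Let $U,U'$ be vectors of norms $a,a'\in[1/C_0,C_0]$, at angle $\phi$ and distance $\Delta\le C_0\kappa^{2/3}$. Let $\eta+|t|\le C_0\kappa$, and put
\[
Z=\sqrt2\,\ip gU_+,\qquad Z'=\sqrt2\,\bigl(\ip{g+\xi(g)}{U'}-t\bigr)_+ .
\]
Then $\E Z^2=a^2$, $\|Z\|_r+\|Z'\|_r=O_r(1)$, $\|Z'-Z\|_r=O_r(\Delta+\kappa)$, and
\begin{align}
\E Z'&=a'/\sqrt\pi+O(\kappa),\label{eq:m1}\\
\E Z'^2&=a'^2-2\sqrt{2/\pi}\,a't+O(\kappa^2),\label{eq:m2}\\
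\E Z'^2&=a'^2\bigl(1+\eta^2/12+O(\eta^3)\bigr)\qquad\text{if }t=0,\label{eq:m3}\\
\E(Z'-Z)^2&=\Delta^2-b\,aa'\phi^3+t^2+\frac{a'^2\eta^2}{12}-2\sqrt{2/\pi}\,t(a'-a)+O\bigl(\eta|t|+\kappa^{31/15}\bigr).\label{eq:m4}
\end{align}
The constants do not depend on the dimension.
\end{lemma}

\begin{proof}
Put $z=\ip gU$, $v=\ip g{U'}$, $\zeta=\ip{\xi(g)}{U'}$ and $h=\zeta-t$. Then $Z'=\sqrt2(v+h)_+$ and $\|h\|_r=O_r(\kappa)$. This gives the moment bounds and \eqref{eq:m1}.

The function $w\mapsto w_+^2$ has a Lipschitz derivative, so $\E Z'^2=a'^2+4\E v_+h+O(\kappa^2)$. We have $\E v_+=a'/\sqrt{2\pi}$, and $\E v_+\zeta=O(\eta^2)$ by Lemma~\ref{lem:saw}(b). This proves \eqref{eq:m2}. If $t=0$, then $v+\zeta$ is symmetric, so $\E Z'^2=\E(v+\zeta)^2=a'^2\E(g_1+\xi(g_1))^2$. Lemma~\ref{lem:saw}(a) then gives \eqref{eq:m3}.

For \eqref{eq:m4}, let $F=v_+-z_+$ and write
\[
(Z'-Z)/\sqrt2=F+h\one_{v>0}+Y,\qquad |Y|\le|h|\one_{|v|\le|h|}.
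\]
We have $\Pp(|v|\le|h|)\le\Pp(|v|\le\kappa^{9/10})+\Pp(|h|>\kappa^{9/10})=O(\kappa^{9/10})$. By H\"older's inequality,
\[
\|Y\|_2\le\|h\|_{18}\,\Pp(|v|\le|h|)^{4/9}=O(\kappa^{7/5}).
\]
Since $\|F+h\one_{v>0}\|_2=O(\kappa^{2/3})$, it follows that
\[
\E(Z'-Z)^2=2\E F^2+2\E h^2\one_{v>0}+4\E Fh\one_{v>0}+O(\kappa^{31/15}).
\]
We evaluate the three terms, using $\phi=O(\Delta)$.

The identity $2\pi\E z_+v_+=aa'(\sin\phi+(\pi-\phi)\cos\phi)$ of \citet{CS} gives
\[
2\E F^2=\Delta^2-\tfrac2\pi aa'(\sin\phi-\phi\cos\phi)=\Delta^2-b\,aa'\phi^3+O(\kappa^{10/3}).
\]
The symmetry $g\mapsto-g$ gives $2\E\zeta^2\one_{v>0}=\E\zeta^2$. Hence
\[
2\E h^2\one_{v>0}=t^2+a'^2\eta^2/12+O(\eta^3+\eta|t|).
\]
Finally, $F\one_{v>0}-F=z_+\one_{v\le0}$. This difference is at most $|z-v|$, and it vanishes outside an event of probability $\phi/2\pi$. Replacing $F\one_{v>0}$ by $F$ therefore costs at most $\|z-v\|_8\|h\|_8\phi^{3/4}=O(\kappa^{13/6})$. Since $\nabla F=U'\one_{v>0}-U\one_{z>0}$, we have $\E|\nabla F|=O(\Delta)$. Lemma~\ref{lem:saw}(b) gives $\E F\zeta=O(\kappa^{8/3})$. As $\E F=(a'-a)/\sqrt{2\pi}$, we obtain
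\[
4\E Fh\one_{v>0}=-2\sqrt{2/\pi}\,t(a'-a)+O(\kappa^{13/6}).\qedhere
\]
\end{proof}

The next lemma removes the dependence of the step on the weights. A sequence $(\nn_\ell)$ is called \emph{negligible} if
\[
\sum_{\ell\in I}|\nn_\ell|\le O(1)+o(1)\,|I|\qquad\text{uniformly over all intervals $I$ of layers.}
\]
Such a sequence is bounded. Below, $\nn_\ell$ denotes a negligible sequence that may change at each occurrence.

\begin{lemma}\label{lem:max}
Let $L\le c^\beta$. Independently for each layer, $W_\ell$ can be coupled with a standard Gaussian matrix $G_\ell$ that is independent of $M_\ell$, so that with probability tending to one:
\begin{enumerate}
\item[(a)] for every $\ell$, the matrices $W_\ell$ and $G_\ell$ differ in $O(\log c)$ entries;
\item[(b)] the sequence $\eta_\ell^2/\eps^2-1=M_\ell^2/(4\log c)-1$ is negligible;
\item[(c)] if $\log L=o(\log c)$, this sequence is uniformly $o(1)$ for $\ell\ge2$.
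\end{enumerate}
\end{lemma}

\begin{proof}
Draw $G_\ell$, and let $M_\ell$ be the largest modulus in an independent copy of $G_\ell$. Replace a uniformly chosen entry of $G_\ell$ by $\pm M_\ell$, with a uniform sign. Replace every other entry of modulus above $M_\ell$ by a fresh Gaussian variable conditioned to lie in $[-M_\ell,M_\ell]$. The resulting matrix $W_\ell$ is standard Gaussian, because it has the correct law given the value and the position of its largest modulus.

If at least $j$ entries of $G_\ell$ exceed $M_\ell$ in modulus, then the $j$ largest moduli of the two copies all belong to $G_\ell$. This has probability at most $2^{-j}$, and a union bound gives (a).

Each layer has $O(c^2)$ weights, so $V_\ell=(M_\ell^2-4\log c)_+$ satisfies $\Pp(V_\ell>u)=O(e^{-u/2})$. Thus $\E e^{V_\ell/4}=O(1)$. By independence and a union bound over intervals, with probability tending to one we have $\sum_{\ell\in I}V_\ell=O(|I|+\log c)$ for all $I$. Likewise, $\max_\ell V_\ell\le2\log L+\sqrt{\log c}$. Each layer $\ell\ge2$ has at least a constant times $c^2$ weights. For fixed $u\in(0,1)$ and large $c$, this gives $\Pp(M_\ell^2\le4(1-u)\log c)\le\exp(-c^u)$. These estimates prove (b) and (c).
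\end{proof}

Let $f$ solve $f'=1-f^{3/2}$ with $f(0)=0$. It is increasing and concave, and $f(u)\asymp\min(u,1)$. We have
\begin{equation}\label{eq:scale}
X_\nu(u)=(\nu/b)^{2/3}f\bigl(b^{2/3}\nu^{1/3}u\bigr).
\end{equation}

\begin{proof}[Proof of Theorem~\ref{th:main}]
Write $X=X_\nu$, and put
\[
T=\min(L,\nu^{-1/3}),\qquad\kappa=\sqrt\nu,\qquad\psi=\sqrt{X(L)},\qquad\delta=c^{-1/2+\gamma/4}.
\]
By \eqref{eq:hyp} and \eqref{eq:scale},
\begin{equation}\label{eq:sizes}
T\to\infty,\quad\delta^2T\to0,\quad\psi^2\asymp\nu T,\quad\kappa=o(\psi),\quad\psi^3=O(\nu),\quad\delta\psi=o(\kappa).
\end{equation}
We condition on values $(M_\ell)$ satisfying Lemma~\ref{lem:max}(b). All $O(\cdot)$ and $o(\cdot)$ terms below are uniform in the layer, the position and $x\in\mathcal X$. A bar denotes the mean over positions.

Let $U_\ell(s)$ and $U'_\ell(s)$ be the patches $y_\ell[s]$ and $y'_\ell[s]$, each family being scaled by one positive number so that its mean squared norm is $1$. Define
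\[
q_\ell=|U_\ell|^2,\qquad d_\ell=|U'_\ell|^2-|U_\ell|^2,\qquad e_\ell=|U'_\ell-U_\ell|^2,\qquad\chi_\ell=\bar e_\ell .
\]
Then $\bar q_\ell=1$, $\bar d_\ell=0$, $q_0\ge q_*$ and $d_0=e_0=0$. Every position belongs to the same number of patches, so $\chi_L=2-2\cos\varphi$.

Call $\ell$ \emph{good} if $y_\ell$ and $y_\ell'$ are nonzero, $\min_sq_\ell(s)\ge q_*/2$ and $\chi_\ell\le2\psi^2$. Let $J$ be the first index that is not good, or $J=L$ if there is none. We work with $1\le\ell\le J$, and show in Step~4 that $J$ is good.

For each row $w$ of $W_\ell$, let $Z(s)$ and $Z'(s)$ be the variables of Lemma~\ref{lem:one}, with $g=w$, $U=U_{\ell-1}(s)$, $U'=U'_{\ell-1}(s)$, step $\eta_\ell$, and shift
\[
t_\ell(s)=0\quad\text{(rounding)},\qquad t_\ell(s)=\tfrac12\eta_\ell\ip{\one}{U'_{\ell-1}(s)}\quad\text{(truncation)}.
\]
By \eqref{eq:xi}, these are the entries of $y_\ell$ and $y'_\ell$, up to one positive factor for each. Since $\ell-1$ is good, $\Delta^2\le2m^2\psi^2$ and the norms $a,a'$ are bounded above and below. Also $\eta_\ell+|t_\ell|=O(\kappa)$, by the Cauchy--Schwarz inequality. Thus $U,U',\eta_\ell,t_\ell$ satisfy the hypotheses of Lemma~\ref{lem:one}.

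Let $A_\ell(s)$, $B_\ell(s)$, $D_\ell(s)$ and $H_\ell(s)$ be the averages over the rows of $Z^2$, $Z'^2-Z^2$, $(Z'-Z)^2$ and $Z'$. We assign them the \emph{scales} $1$, $\psi$, $\psi^2$ and $1$, and we omit the index $\ell$ when possible. Directly from the definitions,
\begin{equation}\label{eq:exact}
\chi_\ell=\frac{\bar D-\bigl(\sqrt{\bar A+\bar B}-\sqrt{\bar A}\bigr)^2}{\sqrt{\bar A(\bar A+\bar B)}},\qquad
\log\frac{|y'_\ell|}{|y_\ell|}-\log\frac{|y'_{\ell-1}|}{|y_{\ell-1}|}=\frac12\log\Bigl(1+\frac{\bar B}{\bar A}\Bigr).
\end{equation}

\emph{Step 1: fluctuations.} Let $V$ be one of $A,B,D,H$. Replace $W_\ell$ by $G_\ell$ in its definition, keeping the step $\eta_\ell$. Given the earlier layers, the result is an average of $c_\ell$ independent and identically distributed variables. Write it as $V^\star+V^\circ$, where $V^\star$ is the conditional mean computed in Lemma~\ref{lem:one}. Set $V^\circ_\ell=0$ for $\ell>J$.

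The event $\{\ell\le J\}$ depends only on earlier layers, so the $V_\ell^\circ(s)$ are martingale differences. By the Marcinkiewicz--Zygmund and Burkholder inequalities, their sum over an interval $I$ has $L^r$ norm $O_r(\sqrt{|I|/c})\operatorname{scale}(V)$. The same holds for $\chi_{\ell-1}A_\ell^\circ(s)$, with scale $\psi^2$. There are polynomially many triples $(I,s,x)$. Markov's inequality with $r$ large shows that, with probability tending to one, for all of them,
\begin{equation}\label{eq:mart}
\Bigl|\sum_{\ell\in I}V^\circ_\ell(s)\Bigr|\le\delta\sqrt{|I|}\operatorname{scale}(V),\qquad
\Bigl|\sum_{\ell\in I}\chi_{\ell-1}A^\circ_\ell(s)\Bigr|\le\delta\sqrt{|I|}\,\psi^2 .
\end{equation}

For any row of $G_\ell$ or of $W_\ell$, the variables $Z$, $Z'$ and $(Z'-Z)/\psi$ have conditional $L^r$ norms $O_r(\sqrt{\log c})$. For $G_\ell$ this is in Lemma~\ref{lem:one}. For $W_\ell$, condition on the moduli of the entries, which are $O(\sqrt{\log c})$, and apply Khintchine's inequality to their independent signs. Here $\xi$ is almost surely odd at every entry except possibly the largest, whose error contributes $O(\eta_\ell)$. Hence, with probability tending to one, all these variables are at most $c^{\gamma/8}$ in modulus. On the event of Lemma~\ref{lem:max}(a), passing from $G_\ell$ to $W_\ell$ then changes $V$ by $O(c^{\gamma/4-1}\log c)\operatorname{scale}(V)$. Therefore
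\begin{equation}\label{eq:dec}
V=V^\star+V^\circ+O(\delta^2)\operatorname{scale}(V).
\end{equation}
The rest of the proof is deterministic, on the event where \eqref{eq:mart} and \eqref{eq:dec} hold.

\emph{Step 2: the positions equalize.} Let $K_\ell$ average a function of $s$ over the offsets in $\{0,\dots,p_{\ell+1}-1\}^2$. These operators preserve the mean. Their Fourier multipliers have modulus at most $1$, and less than $1$ at nonzero frequencies when $p_{\ell+1}\ge2$. By periodicity, there is $\rho\in(0,1)$ such that
\begin{equation}\label{eq:mix}
\max_s|K_\ell\cdots K_{j+1}u-\bar u|=O(\rho^{\ell-j})\max_s|u|\qquad\text{for every function }u .
\end{equation}
Lemma~\ref{lem:one} and \eqref{eq:sizes}, \eqref{eq:mart}, \eqref{eq:dec} give
\[
A=q_{\ell-1}+O(\delta),\qquad B=d_{\ell-1}+O(\kappa),\qquad D=e_{\ell-1}+o(\psi^2).
\]
In particular $\bar A=1+O(\delta)$ and $\bar B=O(\kappa)$. We have $q_\ell=K_\ell A/\bar A$ and $q_\ell+d_\ell=K_\ell(A+B)/(\bar A+\bar B)$. Moreover, $e_\ell$ is obtained by applying $K_\ell$ to the row average of the square of
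\[
\frac{Z'}{\sqrt{\bar A+\bar B}}-\frac Z{\sqrt{\bar A}}=\frac{Z'-Z}{\sqrt{\bar A}}+O(\kappa)Z' .
\]
Using $d_{\ell-1}=O(\psi)$ and \eqref{eq:sizes}, we deduce that
\[
q_\ell=K_\ell q_{\ell-1}+O(\delta),\qquad d_\ell=K_\ell d_{\ell-1}+O(\kappa),\qquad e_\ell=K_\ell e_{\ell-1}+o(\psi^2).
\]
Subtract the means, iterate, and apply \eqref{eq:mix}. This gives
\begin{equation}\label{eq:hom}
q_\ell=K_\ell\cdots K_1q_0+O(\delta)=1+\nn_\ell,\qquad d_\ell=O(\kappa),\qquad e_\ell=\chi_\ell+o(\psi^2).
\end{equation}
In particular $q_\ell\ge q_*-O(\delta)$, and $y_\ell,y'_\ell$ are nonzero, for all $\ell\le J$.

\emph{Step 3: a scalar recursion.} By \eqref{eq:hom}, the parameters of Lemma~\ref{lem:one} at layer $\ell$ satisfy
\[
a=1+\nn_\ell,\qquad a'=1+\nn_\ell,\qquad a'-a=\tfrac12d_{\ell-1}+\kappa\nn_\ell .
\]
Also $aa'(2-2\cos\phi)=e_{\ell-1}-(a'-a)^2=\chi_{\ell-1}+o(\psi^2)$. Since $\psi^3=O(\nu)$, we get $aa'\phi^3=\chi_{\ell-1}^{3/2}+\nu\nn_\ell$. Define
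\[
(\tau_\ell,\mu_\ell,\nu_\ell)=
\begin{cases}
\bigl(0,\ \eps^2/24,\ \eps^2/12\bigr)&\text{for rounding},\\[2pt]
\bigl(\tfrac\eps2\sqrt{N_\ell/\pi},\ -\sqrt{2/\pi}\,\tau_\ell,\ (1-2/\pi)\tau_\ell^2\bigr)&\text{for truncation}.
\end{cases}
\]
In both cases $\sum_{\ell\le L}\mu_\ell=\Lambda$ and $\tau_\ell^2+\eps^2/12-\mu_\ell^2=\nu_\ell+o(\nu)$. By periodicity, the sum of $\nu_\ell-\nu$ over any interval is $O(\nu)$.

For $\ell\ge2$, equation \eqref{eq:m1} gives
\[
\ip\one{U'_{\ell-1}}=\frac{\sqrt{N_\ell}\;K_{\ell-1}H_{\ell-1}}{\sqrt{\bar A_{\ell-1}+\bar B_{\ell-1}}}=\sqrt{N_\ell/\pi}\,(1+\nn_\ell).
\]
With Lemma~\ref{lem:max}(b), this yields $t_\ell(s)=\tau_\ell+\kappa\nn_\ell$, which is also true for $\ell=1$. Since $\bar d_{\ell-1}=0$ and $d_{\ell-1}=O(\kappa)$, the mean over positions of $t_\ell(a'-a)$ is $\nu\nn_\ell$. The term $\eta_\ell|t_\ell|$ is zero for rounding and $O(\nu/\sqrt N)$ for truncation. Averaging \eqref{eq:m2}--\eqref{eq:m4} over the positions therefore gives
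\begin{equation}\label{eq:means}
\bar B^\star=2\mu_\ell+\mu\,\nn_\ell,\qquad
\bar D^\star=\chi_{\ell-1}-b\chi_{\ell-1}^{3/2}+\tau_\ell^2+\eps^2/12+\nu\nn_\ell,
\end{equation}
where $\mu=\max_\ell|\mu_\ell|\asymp|\Lambda|/L$ and $\mu=O(\kappa)$.

We insert this into \eqref{eq:exact}. Since $\delta\psi=o(\kappa)$, we have $\bar B=2\mu_\ell+\kappa\nn_\ell$, so the square in the numerator equals $\mu_\ell^2+\nu\nn_\ell$. The inverse of the denominator is $1-\bar A^\circ+O(\delta^2+\kappa)$. As $\delta^2\psi^2$ and $\kappa\psi^2$ are $o(\nu)$, we obtain
\begin{equation}\label{eq:rec}
\chi_\ell=\chi_{\ell-1}-b\chi_{\ell-1}^{3/2}+\nu+\omega_\ell+\nu\nn_\ell,\qquad
\omega_\ell:=\bar D_\ell^\circ-\chi_{\ell-1}\bar A_\ell^\circ+\nu_\ell-\nu .
\end{equation}

\emph{Step 4: comparison with the differential equation.} Let $T_0=\lceil T\rceil$. By \eqref{eq:mart}, the sum of $\omega_\ell$ over any interval of length at most $T_0$ is $O(\delta\sqrt T\psi^2+\nu)=o(\psi^2)$. Let $S_\ell$ be the sum of $\omega_j$ over $T_0\lfloor\ell/T_0\rfloor<j\le\ell$. Then $S_\ell=o(\psi^2)$. The difference $\omega_\ell-(S_\ell-S_{\ell-1})$ vanishes unless $T_0$ divides $\ell$, in which case it is $o(\nu T)$.

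Since $|X''|=O(\nu^{4/3})$, we have
\begin{equation}\label{eq:disc}
X(\ell)=\bigl(1-b\sqrt{X(\ell-1)}\bigr)X(\ell-1)+(1+o(1))\nu .
\end{equation}
For $u,v\ge0$, we can write $u^{3/2}-v^{3/2}=h(u-v)$ with $\sqrt v\le h\le\sqrt u+\sqrt v$. Apply this with $u=\chi_{\ell-1}$ and $v=X(\ell-1)$, and call the coefficient $h_\ell$. Then $h_\ell=O(\psi)$, and so $h_\ell S_{\ell-1}=o(\nu)$. Put $z_\ell=\chi_\ell-S_\ell-X(\ell)$. Subtracting \eqref{eq:disc} from \eqref{eq:rec}, and using $T\to\infty$, we find
\[
z_0=0,\qquad z_\ell=(1-bh_\ell)z_{\ell-1}+E_\ell,\qquad\sum_{j\in I}|E_j|\le o(\nu)\,(|I|+T)
\]
for every interval $I\subset\{1,\dots,J\}$.

Fix $\ell\le J$, and let $\pi_j=\prod_{i=j}^{\ell-1}\bigl(1-b\sqrt{X(i)}\bigr)$ for $1\le j\le\ell$. These weights are nonnegative and nondecreasing, with $\pi_\ell=1$. They thus form a convex combination of indicator functions of intervals. Since $0\le1-bh_j\le1-b\sqrt{X(j-1)}$,
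\[
|z_\ell|\le\sum_j\pi_j|E_j|\le o(\nu)\Bigl(\sum_j\pi_j+T\Bigr).
\]
Iterating \eqref{eq:disc} gives $\nu\sum_j\pi_j=(1+o(1))X(\ell)$. Hence $\chi_\ell=X(\ell)+o(\psi^2)$ for all $\ell\le J$. Together with Step~2, this shows that $J$ is good. Thus $J=L$ and $2-2\cos\varphi=(1+o(1))X(L)$. As $X(L)\to0$, this proves \eqref{eq:angle}.

\emph{Step 5: the gain.} By \eqref{eq:mart}, \eqref{eq:dec} and \eqref{eq:means}, we have $\bar B=O(\mu+\delta\psi)$ and
\[
\tfrac12\log(1+\bar B/\bar A)=\tfrac12\bar B+O\bigl(\bar B^2+\delta|\bar B|\bigr)=\mu_\ell+\mu\nn_\ell+\tfrac12\bar B^\circ+O(\delta^2\psi).
\]
Summing over $\ell$ and using \eqref{eq:exact} and \eqref{eq:mart}, we get
\[
\lambda=\Lambda+o(L\mu)+O\bigl(\delta\sqrt L\,\psi+\delta^2L\psi\bigr).
\]
If $L\le c^{1-\gamma}$, then $\delta^2L\to0$, and \eqref{eq:gain} follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:angle}]
The function $f$ is increasing and concave with $f(0)=0$. By \eqref{eq:scale}, this gives $u^{2/3}\le X_{u\nu}(L)/X_\nu(L)\le u$ for all $u\ge1$. By \eqref{eq:angle}, the ratio of the angles therefore tends to $1$ if and only if $\nu^{\fl}/\nu^{\rd}\to1$. It remains to observe that
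\[
\frac{\nu^{\fl}}{\nu^{\rd}}=\frac{3(\pi-2)}{\pi^2}\,N\,\Bigl(\frac{k^{\rd}}{k^{\fl}}\Bigr)^2 .\qedhere
\]
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:out}]
We have $\varphi\to0$. By \eqref{eq:err} and \eqref{eq:gain}, the error tends to zero if and only if $\Lambda\to0$, which is the stated condition on $k$.

Now suppose that $L\eps\sqrt N\to0$. For truncation, $X_\nu(L)\le L\nu=o(\Lambda^2)$, so $\operatorname{err}^{\fl}\sim|\Lambda^{\fl}|$. For rounding, $L^3\nu\to0$ because $L=o(N)$. Hence $X_\nu(L)\sim L\nu$ and $\Lambda^2=o(L\nu)$, so $\operatorname{err}^{\rd}\sim\eps\sqrt{L/12}$. Dividing the two estimates gives the result.
\end{proof}

We finish with the extinction threshold.

\begin{proof}[Proof of Theorem~\ref{th:ext}]
Here $c=N$ and $\eps^2\sim8\pi\alpha(\log N)/N$. If $\eta_\ell\sim\eps$ and a vector $v$ satisfies $\ip\one v\sim\sqrt{N/\pi}$, then the shift that truncation creates on $v$ is
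\begin{equation}\label{eq:shift}
\tfrac12\eta_\ell\ip\one v=(1+o(1))\sqrt{2\alpha\log N}.
\end{equation}

(i) By homogeneity, it suffices to show that $y'_2$ vanishes on the unit sphere of $\R^{c_0}$. Put $v(x)=\sqrt{2/N}\,y_1'(x)$. Quantization changes each entry of $W_1$ by $o(1)$, and $c_0$ is fixed. By the uniform law of large numbers and the bound $M_1=O(\sqrt{\log N})$, with probability tending to one we have, uniformly on the sphere,
\[
|v(x)|=1+o(1),\qquad\ip\one{v(x)}\sim\sqrt{N/\pi},\qquad\max_jv_j(x)=O\bigl(\sqrt{(\log N)/N}\bigr).
\]
The map $v$ is also $O(1)$-Lipschitz, because the quantized first layer has Frobenius norm $O(\sqrt N)$.

Condition on such a matrix $W_1$, on a value $M_2\sim2\sqrt{\log N}$, and on the position of the largest entry of $W_2$. The other entries are independent Gaussian variables conditioned to lie in $[-M_2,M_2]$. Each such entry $w$ satisfies $\E e^{uw}=\E\cosh(uw)\le e^{u^2/2}$, and $\xi(w)$ is symmetric and bounded by $\eta_2/2$. H\"older's inequality then gives
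\[
\E e^{u(w+\xi(w))}\le e^{u^2(1+\eta_2/2)^2/2}\qquad(u\in\R).
\]
Let $P_i(x)=\sum_j(w_{ij}+\xi(w_{ij}))v_j(x)$, where the largest entry of $W_2$ is omitted. The omitted term is $o(1)$. By \eqref{eq:shift}, the normalized pre-activation of neuron $i$ is $P_i(x)-(1+o(1))\sqrt{2\alpha\log N}$.

Cover the sphere by $N^{o(1)}$ caps of radius $1/\log N$. A union bound shows that $P_i\le(1+o(1))\sqrt{2\log N}$ at all their centers and for all $i$. The increment $P_i(x)-P_i(x')$ is subgaussian with parameter $O(|x-x'|)$. By the tail form of Dudley's inequality \citep[Theorem 8.1.6]{Ver}, the oscillation of $P_i$ on one cap is $O\bigl((\sqrt{c_0}+u)/\log N\bigr)$ with probability at least $1-2e^{-u^2}$. Taking $u=\sqrt{2\log N}$ shows that all these oscillations are $o(1)$ with probability tending to one. Since $\alpha>1$, every pre-activation is then negative on the whole sphere.

(ii) We use the coupling of Lemma~\ref{lem:max}, with its properties (a)--(c). Suppose that $y'_{\ell-1}\neq0$, and let $v=y'_{\ell-1}/|y'_{\ell-1}|$ and $t_\ell=\frac12\eta_\ell\ip\one v$. The normalized pre-activations of layer $\ell$ are
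\[
\ip{w_i}v+\ip{\xi(w_i)}v-t_\ell ,
\]
where $w_i$ are the rows of $W_\ell$. Given the maxima and the earlier layers, the entries $g_i$ of $G_\ell v$ are independent standard Gaussian variables. Apply Hoeffding's inequality to the signs of the weights, as in Step~1 above. Outside an event of probability $O(1/N)$, all $\ip{w_i}v$ are $O(\log N)$, all $\ip{\xi(w_i)}v$ are $o(1)$, and all entries of $G_\ell$ are $O(\sqrt{\log N})$.

We prove by induction that $y'_{\ell-1}\ne0$ and $|t_\ell|\le N^{-\alpha/4}$ for odd $\ell$. This holds for $\ell=1$, since $|t_1|\le\eta_1\sqrt{c_0}$. Assume that it holds for an odd $\ell$. Then all but $O(\log N)$ of the pre-activations of layer $\ell$ equal $g_i+o(1)$, and the others are $O(\log N)$. By Bernstein's inequality, $(\frac12+o(1))N$ of them are positive, and the normalized output $\tilde v=y_\ell'/|y_\ell'|$ satisfies
\[
\ip\one{\tilde v}\sim\sqrt{N/\pi},\qquad\max_j\tilde v_j=O\bigl((\log N)/\sqrt N\bigr).
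\]

In layer $\ell+1$, the entries where $W_{\ell+1}$ and $G_{\ell+1}$ differ therefore contribute $o(1)$. By \eqref{eq:shift}, every pre-activation equals $(G_{\ell+1}\tilde v)_i-(1+o(1))\sqrt{2\alpha\log N}$. The number of active neurons thus lies between two binomial variables of means $N^{1-\alpha+o(1)}$. By Chernoff's inequality it is $N^{1-\alpha+o(1)}$, and in particular it is not zero. The Cauchy--Schwarz inequality now gives
\[
t_{\ell+2}\le\eta_{\ell+2}\,N^{(1-\alpha)/2+o(1)}=N^{-\alpha/2+o(1)}\le N^{-\alpha/4},
\]
which closes the induction. The induction hypothesis is the same at every step, so the $o(1)$ terms are uniform in $\ell$. Each step fails with probability $O(1/N)$, and $L=N^{o(1)}$.
\end{proof}

\section{Fan-ins of MobileNetV2 and ResNets}\label{app:fanin}

We count the convolutions on the main path of the standard architectures, without the shortcuts and the final classifier. For ResNet18, the stem and the four stages have total fan-in
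\[
147+2304+4032+8064+16128=30675
\]
over $17$ layers. For ResNet50, the total is
\[
147+2496+6912+20992+20480=51027
\]
over $49$ layers. For MobileNetV2, the stem, the $16$ expansions, the $17$ depthwise convolutions (of fan-in $9$ each), the $17$ projections and the last convolution give
\[
27+1184+153+7136+320=8820
\]
over $52$ layers. Table~\ref{tab} follows from these sums and from $3(\pi-2)/\pi^2\approx0.347$.

\end{document}
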